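# Sparsifying Dynamic Networks for Quickest Flows – Congestion 1+ε at Spanner Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many edges of an undirected dynamic network are needed to preserve its quickest flows. The time of a quickest flow is the sum of two terms, one set by the rate of the flow and the other by its mean transit time. Cut sparsifiers preserve rates and spanners preserve distances, but even their union can fail to preserve this sum.

We show that one subnetwork can give both guarantees for the same flow. For every integer $k\ge1$ and $0<\varepsilon\le1$, every undirected network has a subnetwork, with the same transit times and new capacities, such that any single-commodity static flow in either network can be reproduced in the other with congestion $1+\varepsilon$ and at most $(1+\varepsilon)(2k-1)$ times its cost. It has $n^{1+1/k}(k\log m/\varepsilon)^{O(1)}\log(2U)\log(2C)$ edges. Here $n$ and $m$ count nodes and edges, and $U$ and $C$ are the largest ratios between capacities and between positive transit times.

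This is an existence result. With $4k-3$ in place of $2k-1$, a Monte Carlo algorithm finds such a subnetwork in $O(km\log m)$ expected time. We also show that the stretch is needed in both directions, and that no nontrivial size bound is independent of both $U$ and $C$.

## 1 Introduction

In a dynamic network, each edge has a capacity, which limits the rate at which flow enters it, and a transit time. The *quickest flow problem* asks for the least time in which $F$ units of flow can be sent from a source $s$ to a sink $t$ [8].

Building on the temporally-repeated flows of Ford and Fulkerson [12], Lin and Jaillet [18] showed that this time is the minimum of $F/v+\bar\tau$ over all feasible static $s$-$t$ flows, where $v$ is the value of the flow and $\bar\tau$ is its mean transit time. The formula joins two classical problems. As $F$ tends to zero it gives the length of a shortest path. As $F$ grows it is governed by a minimum cut.

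In undirected networks, each of the two extremes can be preserved with few edges. A *spanner* with $O(n^{1+1/k})$ edges preserves all distances within a factor $2k-1$ [19, 3]. A *cut sparsifier* with $O(n\log n/\varepsilon^2)$ edges preserves all cuts within a factor $1+\varepsilon$ [5].

These guarantees do not control the amounts of flow in between. Join $s$ and $t$ by three edges whose transit times and capacities are $(1,1)$, $(2,M)$, and $(M,M^2)$. Deleting the middle edge leaves the distance unchanged and alters the cut by a factor of at most $1+1/M$. Yet the time needed to send $M$ units rises from at most $3$ to more than $M$.

This raises a question: is there a sparse subnetwork in which every flow keeps its rate as accurately as in a cut sparsifier, and at the same time keeps its mean transit time as accurately as in a spanner?

We prove that there is. Up to logarithmic factors and the dependence on $k$ and $\varepsilon$, it needs no more edges than a spanner does in the worst case. One subnetwork serves all sources, sinks, and amounts of flow.

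The result cannot be obtained by assigning replacement paths to each deleted edge separately. In a complete graph with unit capacities, rerouting all edges through $o(n^2)$ of them takes almost twice the original total capacity. Congestion $1+\varepsilon$ is possible only because units of a single commodity are interchangeable. We use this fact by working with node potentials instead of paths.

### 1.1 Related Work

Work on quickest flows has focused on running time. Burkard et al. [8] gave polynomial and strongly polynomial algorithms. Lin and Jaillet [18] matched the time of cost scaling for min-cost flows, and Saho and Shigeno [20] gave a strongly polynomial algorithm based on cancel-and-tighten. Min-cost flows with polynomially bounded integer data can now be found in almost-linear time [9].

The closest sparsification results route edges along short paths with low congestion. Expander decompositions give sparse subgraphs with polylogarithmic stretch [6], and Chen et al. [9] use subgraphs of this kind together with low-congestion embeddings. Length-constrained expanders [14, 13] allow smaller stretch. For $512\le k\le(\log n)^{1/49}$, Chuzhoy and Parter [10] construct *low-congestion spanners* with $n^{1+O(1/k)}$ edges and stretch $\mathrm{poly}(k)$. Their congestion is $n^{O(1/k)}$ after accounting for the reduction in degree. These embeddings serve many commodities and can be maintained under edge updates. For one commodity, we reduce the congestion to $1+\varepsilon$ and the stretch to $(1+\varepsilon)(2k-1)$. We know of no earlier result that combines congestion $1+\varepsilon$ with constant stretch.

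Spanners have also been used to build spectral sparsifiers [15, 17], where lengths are tied to weights, and to sparsify sums of $\ell_2$ and $\ell_p$ objectives [1]. Brakensiek and Guruswami [7] bound the size of a sparsifier by the size of an instance in which no term is redundant. Our main bound has this form. Their theorem does not give it, because unless a stretch is allowed, every edge of a complete graph is needed.

We borrow several tools. Our algorithm uses the clustering of Baswana and Sen [4], a sampling bound in the style of Karger, Klein, and Tarjan [16], and a test modeled on the robust connectivity of Kapralov and Panigrahy [15]. The existence proof uses the disambiguation lemma of Alon, Hanneke, Holzman, and Moran [2] and the reweighting method of Clarkson [11].

### 1.2 Our Results

Let $G=(V,E)$ be an undirected network with capacities $u_e>0$ and transit times $\tau_e\ge0$. The cost of a static flow $x$ is $\mathrm{cost}(x):=\sum_e\tau_e|x_e|$. By Theorem 2.2 of [18], the quickest flow time is

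$$T_u(F)=\min\left\{\frac{F+\mathrm{cost}(x)}{v}\;:\;x\text{ is an }s\text{-}t\text{ flow of value }v>0,\ |x|\le u\right\}.\tag{1.1}$$

We describe a subnetwork by a new capacity vector $\hat u\ge0$ on $E$. It *keeps* the edges with $\hat u_e>0$.

We say that $\hat u$ *$(\rho,\sigma)$-simulates* $u$ if, for every flow $x$ with $|x|\le u$, there is a flow $x'$ that has the same net inflow as $x$ at every node and satisfies

$$|x'|\le\rho\,\hat u,\qquad \mathrm{cost}(x')\le\sigma\cdot\mathrm{cost}(x).\tag{1.2}$$

We call $\rho$ the *congestion* and $\sigma$ the *stretch*. The flow $x$ may have any number of sources and sinks. If $u$ and $\hat u$ each $(\rho,\sigma)$-simulate the other, we call $\hat u$ a *$(\rho,\sigma)$-sparsifier*. A sparsifier preserves every cut within a factor $\rho$, as one sees by saturating the cut. It also preserves every distance within a factor $\sigma$.

Let $N_k(n)$ be the largest number of edges in an $n$-node graph with no cycle of $2k$ or fewer edges. It is well known that $N_k(n)=O(n^{1+1/k})$ [3]. Throughout, $k\ge1$ is an integer and $0<\varepsilon\le1$.

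**THEOREM 1.1.** *Every undirected network has a $(1+\varepsilon,\,(1+\varepsilon)(2k-1))$-sparsifier that keeps*

$$O\!\left(N_k(n)\,(k\log m/\varepsilon)^{O(1)}\log(2U)\log(2C)\right)$$

*edges.*

**THEOREM 1.2.** *There is a randomized algorithm with expected running time $O(km\log m)$ that, given an undirected network, returns a $(1+\varepsilon,\,(1+\varepsilon)(4k-3))$-sparsifier with probability at least $1-1/m$. The expected number of edges kept is $O(n^{1+1/k}(k\log m/\varepsilon)^{O(1)}\log(2U)\log(2C))$.*

For quickest flows, the stretch affects only the mean transit time, which stays bounded as $F$ grows.

**COROLLARY 1.1.** *Let $\hat u$ be as in Theorem 1.1. For any connected pair $s,t$ and any $F>0$, let $x$ attain (1.1), with value $v$ and mean transit time $\bar\tau:=\mathrm{cost}(x)/v$. Then*

$$T_{\hat u}(F)\le(1+\varepsilon)\bigl(T_u(F)+(2k-2)\,\bar\tau\bigr).$$

*The same holds with the roles of $u$ and $\hat u$ exchanged.*

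*Proof.* Take $x'$ from (1.2) and substitute $x'/\rho$ in (1.1) for $\hat u$. This gives $T_{\hat u}(F)\le\rho F/v+\sigma\bar\tau$, while $T_u(F)=F/v+\bar\tau$. □

The next theorem shows the limits of these results.

**THEOREM 1.3.** *Let $\rho,\sigma\ge1$.*

*(a) If $\sigma<2k+1$, there is an $n$-node network with unit capacities, unit transit times, and $m\ge N_k(n)/2$ edges, in which any $\hat u$ that $(\rho,\sigma)$-simulates $u$ keeps every edge.*

*(b) In the same network, suppose that $u$ $(\rho,\sigma)$-simulates $\hat u$, and that $\hat u$ simulates $u$ with congestion $\rho$ and any stretch. Then $\hat u$ keeps at least $(2k+1-\sigma)m/(2k\rho^2)$ edges.*

*(c) Every graph can be given capacities and transit times for which any $(\rho,\sigma)$-sparsifier keeps every edge.*

Thus, when $\varepsilon<2/(2k-1)$ and $U$ and $C$ are polynomially bounded, the worst-case size in Theorem 1.1 is optimal up to a factor polynomial in $k\log m/\varepsilon$. This does not rely on the girth conjecture.

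**Organization:** Section 2 reduces sparsification to two inequalities on bounded node potentials. Section 3 gives the algorithm of Theorem 1.2. Section 4 proves Theorem 1.1 and is independent of Section 3. Section 5 lists open questions. Theorem 1.3 and most lemmas are proved in the appendices.

## 2 Mathematical Model and Sparsification Conditions

### 2.1 Preliminaries

**Network:** Parallel edges are allowed, but loops are not. We ignore isolated nodes and assume $m\ge2$. Each edge stands for two opposite arcs with the same capacity and transit time. We set $C:=1$ if all transit times are zero. Running times count arithmetic operations and biased coin flips.

**Static Flow:** Each edge has a fixed reference direction. A flow is a vector $x\in\mathbb R^E$, where a negative entry means flow against that direction.

**Potentials and Tensions:** For node potentials $\pi\in\mathbb R^V$, the *tension* of $e=(w,w')$ is $z_e=z_e(\pi):=\pi_{w'}-\pi_w$. The signed sum of the tensions around a cycle is zero. We write $y^+:=\max\{y,0\}$.

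**Steep Edges:** Fix $\delta:=\varepsilon/100$. An edge is *steep* under $\pi$ if $|z_e|>1+\delta$. The set of steep edges is $Z(\pi)$.

**Detours:** A *detour* of $e$ is a path of at most $2k-1$ edges between its ends. The edge itself is one. An edge set $B$ *spans* $e$ if it contains a detour of $e$. It spans a set of edges if it spans each of them.

**Time Classes:** A *time class* is a set of edges whose transit times are either all zero or all within a factor $1+\delta$ of each other. By sorting, we can partition $E$ into $O(\delta^{-1}\log(2C))$ time classes.

**Samples:** A *$p$-sample* of a set contains each element independently with probability $p$.

### 2.2 Sparsification Conditions

We first express simulation in terms of potentials.

**LEMMA 2.1.** *The vector $\hat u$ $(\rho,\sigma)$-simulates $u$ if, for all $\pi\in\mathbb R^V$,*

$$\sum_{e}u_e(|z_e|-\sigma\tau_e)^+\le\rho\sum_e\hat u_e(|z_e|-\tau_e)^+.\tag{2.3}$$

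*Proof.* See Appendix A. □

Within a time class we may treat all transit times as $1$ and restrict the potentials to a short interval. Given $K\ge1$, let $L:=K/\delta$, and call $\pi$ *bounded* if $\pi\in[0,L]^V$. Define

$$a_e(\pi):=(|z_e|-K)^+,\qquad b_e(\pi):=(|z_e|-1)^+.$$

**LEMMA 2.2.** *Partition $E$ into time classes. Suppose that, with inner products taken over any one class, every bounded $\pi$ satisfies*

$$u\cdot a(\pi)\le\alpha\,\hat u\cdot b(\pi)\qquad\text{and}\qquad\hat u\cdot a(\pi)\le\alpha\,u\cdot b(\pi).\tag{2.4}$$

*Then $\hat u$ is an $(\alpha/(1-\delta),\,(1+\delta)K)$-sparsifier.*

*Proof.* See Appendix A. □

Both constructions use the gap between $a$ and $b$. We place between them a vector with a short description, and show that sampling preserves all such vectors.

## 3 Sampling Algorithm

In this section $K:=(4k-3)(1+2\delta)$. We split each time class into $O(\log(2U))$ classes in which capacities differ by a factor of at most $2$. We process each resulting class $E_0$ separately, scaled so that $1\le u_e\le2$. The parameters are

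$$I:=\lceil\log_2m\rceil,\quad J:=\lceil56\ln m\rceil,\quad\Gamma:=\frac{6L}{\delta}\ln\frac{12Lm^7}{\delta},\quad\Theta:=\frac{2Jk\Gamma}{\delta},\quad\Lambda:=\frac{2\Theta^2I}{\delta}.$$

All are polynomial in $k\log m/\varepsilon$.

Each round of Algorithm 1 replaces a large edge set $X$ by two samples. The sample $R$ carries nearly all the capacity. A much smaller sample $Q$ spans $X$ and absorbs the sampling error of $R$. Both are drawn from a set $Y$ of edges that have many detours, so that the original network can in turn simulate the enlarged capacities.

**Algorithm 1: Sparsify($E_0$)**

```
Set û := 0 and A := E₀
repeat at most I times, while A is nonempty
    q := 16k·n^(1+1/k) / |A| and p := Λq; leave the loop if p ≥ 1
    Run Probe(A, q) independently J times
    Y := the edges certified in at least half of these runs
    (Q, X) := Probe(Y, q)
    R := a p-sample of X
    Add u_e/p to û_e for every e in R
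    Add Γu_e/(δp) to û_e for every e in Q
    A := A \ X
end repeat
Add u_e to û_e for every e in A, and return û
```

**Algorithm 2: Probe($A,q$)**

```
Make each end of an edge of A a cluster centered at itself; open all edges of A
for i = 1, ..., k do
    Q_i := a q-sample of A
    Mark each cluster independently with probability n^(-1/k); mark none if i = k
    for all nodes w of unmarked clusters, simultaneously, do
        if an open edge of Q_i joins w to a marked cluster then
            Move w into such a cluster
        else
            For each cluster c joined to w by an open edge of Q_i,
                certify all open edges between w and c
            Close all edges at w, and remove w
        end if
    end for
    Discard the unmarked clusters
end for
Return Q := Q_1 ∪ ... ∪ Q_k and the set of certified edges
```

For an edge set $X$, write $a[X]:=\sum_{e\in X}u_ea_e(\pi)$, and define $b[X]$ in the same way. A steep edge has $b_e>\delta$, so

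$$|Z(\pi)\cap X|\le b[X]/\delta.\tag{3.5}$$

The analysis rests on three lemmas:

1. Lemma 3.1 shows that *Probe* certifies most edges.
2. Lemma 3.2 bounds the sampling error by the number of steep edges in a spanning set.
3. Lemma 3.3 shows that $Y$ has a spanning set containing only a small fraction of the steep edges.

**LEMMA 3.1.** *Probe$(A,q)$ runs in $O(k|A|)$ time. The set $Q$ is a $q'$-sample of $A$ with $q\le q'\le kq$, and it spans every certified edge. The expected number of uncertified edges is at most $kn^{1+1/k}/q$.*

*Proof.* See Appendix B. □

**LEMMA 3.2.** *Let $B,X\subseteq E_0$ be fixed sets such that $B$ spans $X$, and let $R$ be a $p$-sample of $X$, where $0<p\le1$. With probability at least $1-m^{-6}$, every bounded $\pi$ satisfies*

$$(1-\delta)\,a[X]\le\frac{b[R]+\Gamma|Z(\pi)\cap B|}{p},\tag{3.6}$$

$$a[R]\le(1+\delta)\,p\,b[X]+\Gamma|Z(\pi)\cap B|.\tag{3.7}$$

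*Proof.* See Appendix B. □

**LEMMA 3.3.** *In each round there are at most $m+1$ sets $B_j\subseteq A$, determined by $A$, with the following properties. With probability at least $1-m^{-6}$, each of them spans $Y$. For every $\pi$, one of them satisfies $\Gamma|Z(\pi)\cap B_j|\le\Theta q\,b[E_0]$.*

*Proof.* See Appendix B. □

We now prove Theorem 1.2.

**Correctness:** In each round, apply Lemma 3.2 to:

- the sample $R$ of $X$, with $B=Q$;
- the sample $R$ of $X$, with each $B=B_j$;
- the sample $Q$ of $Y$, with each $B=B_j$.

In every case, the spanning set and the set being sampled are fixed before the sample is drawn. Together with Lemma 3.3, this gives at most $4m$ failure events per round. There are at most $m^2$ rounds over all classes. Hence, with probability at least $1-1/m$, no failure occurs.

Let $u'$ be the capacity added in one round, and let $\pi$ be bounded. By (3.5) and (3.6) with $B=Q$,

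$$(1-\delta)\,a[X]\le\frac{b[R]}{p}+\frac{\Gamma\,b[Q]}{\delta p}=u'\cdot b.$$

For the other direction, choose $B_j$ as in Lemma 3.3. Then (3.7) gives

$$a[R]\le(1+\delta)p\,b[X]+\Theta q\,b[E_0],\qquad a[Q]\le(2k+\Theta)q\,b[E_0]\le2\Theta q\,b[E_0].$$

Since $p=\Lambda q$ and $2\Gamma/\delta\le\Theta$,

$$u'\cdot a=\frac{a[R]}{p}+\frac{\Gamma\,a[Q]}{\delta p}\le(1+\delta)\,b[X]+\frac{2\Theta^2}{\Lambda}\,b[E_0]=(1+\delta)\,b[X]+\frac{\delta}{I}\,b[E_0].$$

The sets $X$ and the final set $A$ partition $E_0$, and $a\le b$ on every edge. Summing over the rounds and the final set gives (2.4) with $\alpha=1+2\delta$. By Lemma 2.2, the congestion is at most $(1+2\delta)/(1-\delta)\le1+\varepsilon$, and the stretch is at most $(1+\delta)K\le(1+\varepsilon)(4k-3)$.

**Size and time complexity:** By Lemma 3.1, each call to *Probe* leaves at most $|A|/16$ edges uncertified in expectation. An edge outside $Y$ is uncertified in more than half of the $J$ runs, so $\mathbb E|A\setminus Y|\le|A|/8$. Also $\mathbb E|Y\setminus X|\le|A|/16$. Each round therefore reduces the expected size of $A$ by a factor of at least $4$.

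A round takes $O(kJ|A|)$ time. The expected total over all classes, including sorting, is $O(km\log m)$.

A round keeps at most $(p+kq)|A|=16k(\Lambda+k)n^{1+1/k}$ edges in expectation. The final set $A$ has expected size at most $16k\Lambda n^{1+1/k}+1$. Multiplying by the number of rounds and classes completes the proof of Theorem 1.2. □

## 4 Sparsifiers with Spanner Stretch

The proof of Lemma 3.2 estimates a tension along one detour. The estimate can err in either direction, which nearly doubles the stretch. To avoid this loss, we now use detours only to decide which potential is responsible for an edge. Short cycles then limit the number of possible tension patterns.

In this section $K:=(2k-1)(1+\delta)$ and $N:=\min\{N_k(n),m\}$, and $A$ is any subset of $E$. A *profile* is a pair $(a,b)=\sum_j\nu_j\,(a(\pi_j),b(\pi_j))$, where the sum is finite, $\nu_j\ge0$, and each $\pi_j$ is bounded. The steps are as follows:

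1. Lemmas 4.1 and 4.2 count tension patterns.
2. Lemma 4.3 approximates all profiles by a small family of vectors.
3. Lemma 4.4 removes an additive error by discarding a little capacity.
4. Lemma 4.5 sparsifies all but a small fraction of the capacity.

A *pattern* on $A$ is a map $A\to\{0,1,*\}$. A family of patterns *shatters* a set if every $0/1$ labeling of that set is the restriction of a pattern in the family. A *completion* of a pattern is a map $A\to\{0,1\}$ that agrees with it wherever it is not $*$.

**LEMMA 4.1.** (ALON ET AL. [2]) *If a family of patterns shatters no set of more than $N$ edges, then some collection of at most $(m+1)^{N\log_2(m+1)}$ maps contains a completion of every pattern in the family.*

*Proof.* Their argument is recalled in Appendix C. □

A *test* is a pair $(\pi,\gamma)$ with $\gamma\ge0$. It is *high* on $e$ if $z_e(\pi)>K+\gamma$, *low* on $e$ if $z_e(\pi)\le1+\gamma$, and *steep* on $e$ if $e\in Z(\pi)$.

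Suppose that each edge of a set $A'\subseteq A$ has a fixed *type* in $\{1,\dots,N\}$. A tuple of tests $(t_1,\dots,t_N)$ then defines a pattern $\varphi$ on $A'$. For an edge $e$ of type $j$,

$$\varphi(e):=\begin{cases}1&\text{if }t_j\text{ is high on }e,\\0&\text{if }t_j\text{ is low on }e\text{ and no }t_i\text{ with }i\ne j\text{ is steep on }e,\\ *&\text{otherwise.}\end{cases}\tag{4.8}$$

**LEMMA 4.2.** *For fixed types, the patterns (4.8) shatter no set of more than $N$ edges.*

*Proof.* A larger set contains a cycle of at most $2k$ edges. Let $j$ be a type that occurs on this cycle. Suppose that a traversal of the cycle uses $\ell_+$ edges of type $j$ forward and $\ell_-$ backward. Choose its direction so that $\ell_+\ge\ell_-$. Then $\ell_+\ge1$.

Label the $\ell_+$ forward edges of type $j$ with $1$, and all other edges of the cycle with $0$. Suppose that some tuple realizes this labeling, with $t_j=(\pi,\gamma)$. The cycle edges of other types are then not steep under $\pi$. Summing the tensions of $\pi$ around the cycle gives

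$$0>\ell_+(K+\gamma)-\ell_-(1+\gamma)-(2k-\ell_+-\ell_-)(1+\delta)\ge\ell_+K-(2k-\ell_+)(1+\delta)\ge0,$$

a contradiction. □

Below, minima of vectors are taken coordinatewise.

**LEMMA 4.3.** *There is a family $\mathcal F\subseteq[0,1]^A$ with $\ln|\mathcal F|\le N(k\log m/\delta)^{O(1)}$ such that, for every profile $(a,b)$, some $f\in\mathcal F$ satisfies*

$$\min(a,1)-2\delta\le f\le\min(b,1)+2\delta.\tag{4.9}$$

*Proof.* See Appendix C. □

**LEMMA 4.4.** *Let $p,q\in\mathbb R^A$ be nonnegative and let $\beta\ge0$. Suppose that $p\cdot\min(a,1)\le q\cdot b+\beta$ for all profiles. Then there is a vector $p'$ with $0\le p'\le p$ and $\|p-p'\|_1\le\beta$ such that $p'\cdot a\le q\cdot b$ for all profiles.*

*Proof.* See Appendix C. □

**LEMMA 4.5.** *For any capacities $u$ on $A$, there are vectors $\hat u\ge0$ and $y\in[0,1]^A$ such that $\hat u$ keeps at most $N(k\log m/\delta)^{O(1)}$ edges of $A$, $u\cdot y\le10\delta\|u\|_1$, and all profiles satisfy*

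$$\hat u\cdot a\le u\cdot b,\qquad\sum_{e\in A}(1-y_e)\,u_ea_e\le\hat u\cdot b.\tag{4.10}$$

*Proof.* Scale $u$ to a probability distribution, and draw $\lceil\delta^{-2}\ln(4|\mathcal F|)\rceil$ independent edges from it. By Hoeffding's inequality, some outcome has an empirical distribution $\bar u$ with $|(u-\bar u)\cdot f|\le\delta$ for all $f\in\mathcal F$. By (4.9), every profile then satisfies

$$\bar u\cdot\min(a,1)\le u\cdot\min(b,1)+5\delta,\qquad u\cdot\min(a,1)\le\bar u\cdot\min(b,1)+5\delta.$$

Apply Lemma 4.4 to the first inequality. It gives $\hat u\le\bar u$ with $\|\bar u-\hat u\|_1\le5\delta$ and $\hat u\cdot a\le u\cdot b$. The second inequality now implies $u\cdot\min(a,1)\le\hat u\cdot b+10\delta$. Apply Lemma 4.4 again, and write the resulting vector as $((1-y_e)u_e)_{e\in A}$. □

It remains to spread the loss $y$ evenly over the edges.

*Proof.* [Proof of Theorem 1.1] Fix a time class, and give each of its edges a priority $\omega_e:=1$. We perform $I':=\lceil\delta^{-1}\ln m\rceil$ rounds.

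In round $i$, group the edges by the value of $\lfloor\log_2(u_e/\omega_e)\rfloor$. Apply Lemma 4.5 to each group, with the original capacities $u$. Together the groups give vectors $\hat u^i$ and $y^i$ that satisfy (4.10) on the whole class. Then multiply each $\omega_e$ by $1+y^i_e$.

Within a group, $\omega$ is proportional to $u$ up to a factor $2$. Hence $\omega\cdot y^i\le20\delta\|\omega\|_1$ before the update, and the final priorities sum to at most $m\exp(20\delta I')$. Since $1+y\ge2^y$ on $[0,1]$, every edge satisfies

$$\sum_iy^i_e\le\frac{\ln m+20\delta I'}{\ln2}\le31\delta I'.$$

Let $\hat u$ be the average of the vectors $\hat u^i$. Averaging (4.10) gives

$$\hat u\cdot a\le u\cdot b,\qquad(1-31\delta)\,u\cdot a\le\hat u\cdot b.$$

Do this for every time class. By Lemma 2.2, the congestion is at most $1/(1-32\delta)\le1+\varepsilon$, and the stretch is at most $(1+\delta)^2(2k-1)\le(1+\varepsilon)(2k-1)$.

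The priorities always lie in $[1,2m^{21}]$, so each round has $O(\log(mU))$ groups. The size bound follows on multiplying the bound of Lemma 4.5 by the numbers of groups, rounds, and time classes. □

## 5 Conclusions and Future Research

The fractional formulation of the quickest flow problem separates rate from transit time. We have shown that an undirected network can be sparsified so that every single-commodity flow loses a factor $1+\varepsilon$ in the first and essentially only the stretch of a spanner in the second.

Three questions remain. The first is whether stretch $(1+\varepsilon)(2k-1)$ can be reached in polynomial time, since we do not know how to carry out Lemma 4.4 efficiently. The second is whether the product $\log(2U)\log(2C)$ can be replaced by the smaller of its factors. The third concerns unit transit times: can the term $(2k-2)\bar\tau$ in Corollary 1.1 be replaced by one that depends only on $k$ and $\varepsilon$?

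## A Proofs Deferred from Sections 1 and 2

*Proof.* [Proof of Theorem 1.3] Take a graph attaining $N_k(n)$, and a bipartite subgraph with at least half of its edges. Every cycle of this subgraph has at least $2k+2$ edges. Hence, for any edge $e$, every other path between its ends has at least $2k+1$ edges.

(a) If $\hat u_e=0$, then reproducing one unit of flow along $e$ costs at least $2k+1>\sigma$.

(b) Send $\hat u_e$ units along $e$, and reproduce this flow within the capacities $\rho u$. At most $\rho$ units can use $e$, so $(2k+1)\hat u_e-2k\rho\le\sigma\hat u_e$. Thus $\hat u_e\le2k\rho/(2k+1-\sigma)$ for every $e$. Saturating all original edges from one side of the bipartition to the other shows that $\sum_e\hat u_e\ge m/\rho$. The claim follows.

(c) Number the edges $1,\dots,m$, and set $u_i=\tau_i=M^i$, where $M>\max\{2\sigma,4\rho^2m^2\}$. Let $\hat u$ be a $(\rho,\sigma)$-sparsifier.

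When a flow along edge $i$ is reproduced with stretch $\sigma$, less than half of it can travel on paths containing an edge of index above $i$. Applying this to $\hat u_i$ units reproduced within $\rho u$ gives $\hat u_i\le2\rho mM^i$ for every $i$.

Now suppose that $\hat u_i=0$, and apply the same fact to $u_i$ units reproduced within $\rho\hat u$. We obtain $M^i/2\le\rho\sum_{j<i}\hat u_j\le2\rho^2m^2M^{i-1}$, which contradicts the choice of $M$. □

*Proof.* [Proof of Lemma 2.1] Let $|x|\le u$, and let $d$ be the vector of net inflows of $x$. By linear programming duality, the least cost of a flow with net inflows $d$ and capacities $\rho\hat u$ is

$$\sup_\pi\Bigl\{d\cdot\pi-\rho\sum_e\hat u_e(|z_e|-\tau_e)^+\Bigr\},$$

where the supremum is infinite if no such flow exists. For every $\pi$,

$$d\cdot\pi=\sum_ex_ez_e\le\sigma\cdot\mathrm{cost}(x)+\sum_eu_e(|z_e|-\sigma\tau_e)^+.$$

By (2.3), the supremum is at most $\sigma\cdot\mathrm{cost}(x)$. □

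*Proof.* [Proof of Lemma 2.2] For any $\pi\in\mathbb R^V$ and $\theta\in\mathbb R$, define the bounded potential $\pi^\theta_w:=\min\{(\pi_w-\theta)^+,L\}$.

Fix an edge, and put $z:=|z_e(\pi)|$. Then $|z_e(\pi^\theta)|$ is the length of the intersection of $[\theta,\theta+L]$ with a fixed interval of length $z$. For $0\le y<\min\{z,L\}$, this length exceeds $y$ for a set of $\theta$ of measure $z+L-2y$. Integrating over $y\ge c$ gives

$$\int_{\mathbb R}\bigl(|z_e(\pi^\theta)|-c\bigr)^+d\theta=(L-c)(z-c)^+\qquad(0\le c\le L).$$

Apply (2.4) to $\pi^\theta$ and integrate over $\theta$. Since $(L-1)/(L-K)\le1/(1-\delta)$, both inequalities hold for all $\pi$ with $\rho:=\alpha/(1-\delta)$ in place of $\alpha$. Replacing $\pi$ by $\pi/\tau$ shows that, on each class and for every $\tau>0$,

$$\sum_eu_e(|z_e|-K\tau)^+\le\rho\sum_e\hat u_e(|z_e|-\tau)^+.$$

For a class with positive transit times, let $\tau$ be the largest one, so that $\tau_e\le\tau\le(1+\delta)\tau_e$. For a class with zero transit times, let $\tau\to0$. In both cases we get (2.3) on the class, with $\sigma=(1+\delta)K$. Sum over the classes and apply Lemma 2.1. The argument with $u$ and $\hat u$ exchanged is the same. □

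## B Proofs Deferred from Section 3

*Proof.* [Proof of Lemma 3.1] Each of the $k$ phases takes $O(|A|)$ time, and $q'=1-(1-q)^k$.

By induction, at the start of phase $i$ both ends of every open edge lie in clusters, and each node of a cluster is within $i-1$ edges of $Q$ of its center. An edge certified in phase $i$ therefore has a detour in $Q$ with at most $1+2(i-1)\le2k-1$ edges.

Every edge is closed by the end of phase $k$. It is enough to show that, in each phase, each node $w$ closes at most $n^{1/k}/q$ uncertified edges in expectation.

Condition on the state at the start of the phase. Let $m_c$ be the number of open edges between $w$ and cluster $c$. The probability that $Q_i$ contains one of them is $y_c:=1-(1-q)^{m_c}$, and $m_c(1-q)^{m_c}\le y_c/q$. Put $r:=n^{-1/k}$.

Let $i<k$. Node $w$ closes its edges to $c$ without certifying them only if none of them is sampled, and no other cluster is both marked and joined to $w$ by a sampled open edge. The expected number of edges so closed is at most

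$$\sum_c\frac{y_c}{q}\prod_{c'\ne c}(1-ry_{c'})=\frac1{qr}\sum_cry_c\prod_{c'\ne c}(1-ry_{c'})\le\frac1{qr}.$$

The last step holds because the sum is the probability that exactly one of several independent events occurs.

In phase $k$, the conditional expectation is at most the number of clusters divided by $q$. The expected number of clusters is at most $nr^{k-1}=n^{1/k}$. □

*Proof.* [Proof of Lemma 3.2] Fix a detour $P_e\subseteq B$ for each $e\in X$. Then $z_e$ is a signed sum of the tensions on $P_e$.

The *record* of a bounded $\pi$ consists of the set $Z(\pi)\cap B$ and the tensions of its edges, each rounded toward zero to a multiple of $\delta$. There are at most $(3mL/\delta)^\ell$ records with $\ell$ edges.

Let $\zeta_e$ be the signed sum along $P_e$ that uses the rounded tension for each recorded edge and zero for the other edges. Define

$$\Delta:=(2k-2)(1+\delta)+\delta,\qquad h_e:=(|\zeta_e|-\Delta-1)^+.$$

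The vector $h$ depends only on the record. We claim that

$$a_e(\pi)\le h_e\le b_e(\pi)\qquad\text{for all }e\in X.\tag{B.1}$$

If $P_e$ has no recorded edge, then $|z_e|\le(2k-1)(1+\delta)\le K$, so $a_e=h_e=0$. Otherwise $|\zeta_e-z_e|\le\Delta$, and (B.1) follows from $2\Delta+1\le K$.

Fix a record with $\ell\ge1$ edges. Put $\mu:=\sum_{e\in X}u_eh_e$ and $W:=\sum_{e\in R}u_eh_e/p$. Then $W$ has mean $\mu$ and is a sum of independent terms in $[0,M]$, where $M:=2L/p$. Let $\eta:=\delta\mu+\Gamma\ell/p$. Since $\mu\le\eta/\delta$, Bernstein's inequality gives

$$\Pr\bigl[|W-\mu|>\eta\bigr]\le2\exp\left(-\frac{\eta^2}{2M\mu+2M\eta/3}\right)\le2\exp\left(-\frac{\delta\eta}{3M}\right)\le2\exp\left(-\frac{\delta\Gamma\ell}{6L}\right).$$

By the choice of $\Gamma$, the sum of these probabilities over all records is at most $2\sum_{\ell\ge1}(4m^6)^{-\ell}\le m^{-6}$. For the empty record, $W=\mu=0$. When $|W-\mu|\le\eta$ holds for every record, (B.1) yields (3.6) and (3.7). □

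*Proof.* [Proof of Lemma 3.3] Let $Y^*$ be the set of edges that Probe$(A,q)$ certifies with probability at least $1/4$. By Hoeffding's inequality, any other edge enters $Y$ with probability at most $\exp(-J/8)\le m^{-7}$. Thus $Y\subseteq Y^*$ with probability at least $1-m^{-6}$.

For the analysis only, let $B$ be the union of the samples $Q$ from $J$ fresh runs of Probe$(A,q)$. It spans $Y^*$ with probability at least $1-m(3/4)^J\ge1/2$. Conditioned on this event, it contains any given edge with probability at most $2Jkq$.

By Carathéodory's theorem, the vector of these conditional probabilities is a convex combination of the indicator vectors of at most $m+1$ sets $B_j$, each of which spans $Y^*$. By averaging, for every $\pi$ some $j$ satisfies $|Z(\pi)\cap B_j|\le2Jkq\,|Z(\pi)\cap A|$. The lemma follows from (3.5) and the definition of $\Theta$. □

## C Proofs Deferred from Section 4

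*Proof.* [Proof of Lemma 4.1] Let $\mathrm{sh}(\mathcal H)$ be the number of sets shattered by a family $\mathcal H$. It is at least $1$ when $\mathcal H$ is nonempty, and it is at most $(m+1)^N$ for the given family.

For an edge $e$, let $\mathcal H_0$ and $\mathcal H_1$ be the subfamilies with value $0$ and $1$ on $e$. A set shattered by either one avoids $e$. If a set is shattered by both, then its union with $\{e\}$ is shattered by $\mathcal H$. Hence $\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H_0)+\mathrm{sh}(\mathcal H_1)$.

To complete $\varphi\in\mathcal H$, scan the edges in a fixed order. At $e$, let $i\in\{0,1\}$ maximize $\mathrm{sh}(\mathcal H_i)$, taking $i=0$ in a tie. If $\varphi(e)=1-i$, output $1-i$ and replace $\mathcal H$ by $\mathcal H_{1-i}$. Otherwise output $i$.

Each replacement retains $\varphi$ and at least halves $\mathrm{sh}(\mathcal H)$. So there are at most $N\log_2(m+1)$ replacements. The set of edges at which they occur determines the output. □

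*Proof.* [Proof of Lemma 4.3] We construct $f$ for a given profile, and then count the vectors that can arise. Put $D:=2L/\delta$ and $\lambda:=\delta/(2kD^2)$.

Define a finite measure $\mu$ on tests as follows. For each term $\nu_j(a(\pi_j),b(\pi_j))$ of the profile, and for each of the two potentials $\pi_j$ and $-\pi_j$, let $\gamma$ range over $[0,L]$ with density $\nu_j$. All tensions are at most $L$ in absolute value, so

$$\mu(\text{high on }e)=a_e,\qquad\mu(\text{not low on }e)=b_e,\qquad\mu(\text{steep on }e)\le Db_e.\tag{C.2}$$

The last bound holds because $b_e(\pi_j)>\delta$ whenever $e\in Z(\pi_j)$.

Call an edge of $A$ *light* if $b_e\le1$. Let $S$ be a maximal set of light edges with no cycle of $2k$ or fewer edges. Then $|S|\le N$, and $S$ spans every light edge. For each edge $e\in A$ spanned by $S$, fix a detour $P_e\subseteq S$ by a rule that depends only on $S$.

Say that a test *meets* $P_e$ if it is steep on some edge of $P_e$. By (C.2), the tests that meet $P_e$ have measure at most $2kD$. Every test that is high on $e$ meets $P_e$, because $K=(2k-1)(1+\delta)$.

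We now perform a random experiment.

1. Draw tests from a Poisson process with intensity $\lambda\mu$.
2. Number, as $t_1,t_2,\dots$, those drawn tests that are the only drawn test steep on some edge of $S$. There are at most $N$ of them. Pad the list to length $N$ with the test $(0,0)$, which is steep nowhere.
3. Label each edge of $S$ with $0$ if no drawn test is steep on it, with $j$ if $t_j$ is the only one, and with $\infty$ otherwise.
4. Give a spanned edge $e$ the type $j$ if $t_j$ is the only drawn test that meets $P_e$. The labels determine these types.
5. Let $\varphi$ be the pattern (4.8) on the edges that have a type. Let $\psi$ be its completion from Lemmas 4.1 and 4.2, extended by zero to the other edges of $A$.

For fixed $S$, the number of maps $\psi$ that can arise, over all profiles, is at most

$$\Pi:=(N+2)^N(m+1)^{N\log_2(m+1)}.$$

Let $e$ be spanned by $S$. If exactly one drawn test meets $P_e$, and this test is high on $e$, then $\psi(e)=1$. Therefore

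$$\Pr[\psi(e)=1]\ge\lambda a_e\exp(-2kD\lambda)\ge(1-\delta)\lambda a_e.\tag{C.3}$$

Now let $e$ be light. If $\psi(e)=1$, then $e$ has a type and $\varphi(e)\ne0$. So either some drawn test is not low on $e$, or there are two distinct drawn tests of which the first meets $P_e$ and the second is steep on $e$. Bounding each probability by the expected number of such tests or pairs gives

$$\Pr[\psi(e)=1]\le\lambda b_e+(2kD\lambda)(D\lambda)=\lambda(b_e+\delta).\tag{C.4}$$

Repeat the experiment independently $r:=\lceil(\lambda\delta)^{-2}\ln(4m)\rceil$ times, and let $\bar\psi$ be the average of the resulting maps. By Hoeffding's inequality, there is an outcome in which every $\bar\psi(e)$ is within $\lambda\delta$ of its mean. Fix such an outcome, and define

$$f_e:=\begin{cases}\min\{\bar\psi(e)/\lambda,\,1\}&\text{if }S\text{ spans }e,\\1&\text{otherwise.}\end{cases}$$

The left inequality of (4.9) follows from (C.3) for spanned edges, and is immediate for the others. The right inequality follows from (C.4) for light edges, and from $f_e\le1$ for the others.

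The vector $f$ is determined by $S$ and the $r$ maps $\psi$. Hence at most $(m+1)^N\Pi^r$ vectors arise. The logarithm of this number is $O(rN\log^2m)$, as required. □

*Proof.* [Proof of Lemma 4.4] Let $\mathcal P$ be the compact convex set of vectors $p'$ with $0\le p'\le p$ and $\|p-p'\|_1\le\beta$. We first find a suitable $p'\in\mathcal P$ for a single profile $(a,b)$.

If the edges with $a_e>0$ have total $p$-weight at most $\beta$, remove all of this weight. Otherwise remove weight $\beta$ from the edges in decreasing order of $a_e$, and let $c>0$ be the largest $a_e$ on an edge with weight left. The pair $(a/c,b/c)$ is also a profile, so

$$\beta+\frac{p'\cdot a}{c}=p\cdot\min(a/c,1)\le\frac{q\cdot b}{c}+\beta.$$

In both cases $p'\cdot a\le q\cdot b$.

Now take finitely many profiles. Every convex combination of them is a profile, and so satisfies this inequality for some $p'\in\mathcal P$. The expression $p'\cdot a-q\cdot b$ is affine in $p'$ and affine in the profile. By the minimax theorem, a single $p'\in\mathcal P$ works for all the chosen profiles. Each profile imposes a closed condition on the compact set $\mathcal P$, so a single $p'$ works for every profile. □
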